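# Convex-Concave Production Costs in Single Item Lot Sizing: Two Polynomial Models and a Dichotomy for Piecewise Linear Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which production cost functions make single item lot sizing polynomially solvable when capacities and cost breakpoints vary freely over time. The answer involves convex-concave functions, whose marginal cost first rises and then falls. We consider integer quantities, convex-concave production costs, and cost functions given by evaluation oracles together with their pieces. If all cost functions are piecewise concave, we solve the problem in $O(TN^4\log N)$ time, where $T$ is the number of periods and $N$ counts the pieces and breakpoints. The bound falls to $O(TN^2\log N)$ if, in addition, the inventory costs are piecewise linear and convex. If all cost functions are piecewise convex, we solve the problem in time polynomial in $N$ and the logarithm of the total demand. Conversely, every lower semicontinuous piecewise linear production cost that is finite at zero and not convex-concave gives an NP-hard problem, when its scale and an added unit cost may vary over time and the model has inventory bounds, backlogging and concave holding costs. We also prove NP-hardness for concave quadratic production costs with convex inventory costs, and for constant production capacity with setup costs, bounded outsourcing, bounded inventory and concave holding costs.

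**Keywords:** Lot sizing, convex-concave costs, bounded inventory, backlogging, outsourcing, dynamic programming, complexity

## 1 Introduction

A plant can often obtain an item from two kinds of sources. Small sources, such as overtime or a local market, are limited and become dearer as they are used. Large sources, such as a production run or an overseas shipment, are practically unlimited and offer economies of scale. Chu and Chu (2007) met this situation in a refinery. They merged the two sources into a virtual production cost function and noticed that it need not be concave or convex, although most polynomial algorithms require one of these properties. They still solved their model in polynomial time, using the linearity of the holding and outsourcing costs. This raises the question studied here: which shapes of production cost are tractable?

In the single item lot sizing problem, known demands over $T$ periods must be met at minimum production, holding and backlogging cost. Three families of polynomially solvable models are classical.

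- **Concave models without production capacity.** These go back to Wagner and Whitin (1958) and Zangwill (1966). Love (1973) added inventory bounds, and Hwang and van den Heuvel (2012) solved the bounded model in $O(T^2)$ time.
- **Convex models.** When all costs are convex (Veinott 1964), the problem is a convex cost network flow problem.
- **Piecewise concave models with structured breakpoints.** The first was the constant capacity model of Florian and Klein (1971).

In the third family, Koca, Yaman and Aktürk (2014) gave a polynomial algorithm for any fixed number of time-invariant production breakpoints, and Papadopoulos (2026) lowered its exponent. Mehiri, Absi and Suzanne (2026) allowed production bounds whose sums have bounded additive dimension. These results rely on the breakpoints having few distinct sums. For arbitrary breakpoints, pseudo-polynomial algorithms are available (Swoveland 1975, Shaw and Wagelmans 1998), and setup costs with time-varying capacities already make the problem NP-hard (Florian, Lenstra and Rinnooy Kan 1980, Bitran and Yanasse 1982).

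Models with bounded outsourcing or lost sales belong to none of these families. Chu and Chu (2007) obtained $O(T^2\log T)$ time with setup costs, bounded inventory and otherwise linear costs. Chu et al. (2013) added backlogging and obtained $O(T^4\log T)$ time. Hwang, van den Heuvel and Wagelmans (2013) treated lost sales and bounded inventory under more general costs.

A related result comes from vehicle routing. In lot sizing terms, Hashimoto et al. (2006) solved the problem with convex piecewise linear production costs and arbitrary piecewise linear inventory costs, and proved it NP-hard for general production costs. Their method handles value functions segment by segment. Combined with Swoveland's decomposition, it offers another route to the piecewise linear case of Theorem 1 below, but it does not cover nonlinear pieces.

We show that the relevant property of the production cost is to be convex up to some level and concave beyond it. We give two polynomial algorithms for such costs. Neither restricts the number or the positions of the breakpoints.

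The first algorithm applies when all costs are piecewise concave, and it is strongly polynomial. Like that of Kırca (1990), it builds sets of cumulative production levels forward and backward from inventory points. These sets can be exponentially large. The key point is that two exchange tests reduce them to polynomial size. As a special case, the model with bounded inventory, backlogging and outsourcing is solved in $O(T^3\log T)$ time for arbitrary concave production costs and otherwise linear costs.

The second algorithm applies when all costs are piecewise convex. An optimal plan may then have no intermediate inventory point. We cut it instead at its large production lots, and show that each block is determined by two marginal costs and the inventory pieces it visits.

We then prove that no further piecewise linear shape can be admitted unless P = NP, which gives a dichotomy. Two more reductions show that the two models cannot be merged, and that the first cannot be combined with the constant capacity model.

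Section 2 formulates the models and Section 3 collects properties common to both. Sections 4 and 5 give the algorithms, Section 6 gives the hardness results, and Section 7 concludes.

## 2 Mathematical Formulation

We use the following notation.

- $T$: number of periods ($T\ge2$)
- $d_t$: demand of period $t$, a nonnegative integer
- $U$: total demand ($U\ge2$)
- $x_t$: production level of period $t$
- $X_t=x_1+\dots+x_t$: cumulative production, called simply the *level* at period $t$
- $I_t$: inventory at the end of period $t$, negative in case of backlogging
- $p_t(\cdot)$, $h_t(\cdot)$: production and inventory cost functions, with values in $\mathbb R\cup\{+\infty\}$

The problem is to

$$\text{Minimize }\sum_{t=1}^T\,[\,p_t(x_t)+h_t(I_t)\,]\tag{1}$$

subject to

$$I_t=I_{t-1}+x_t-d_t,\qquad x_t\in\{0,1,2,\dots\},\qquad t=1,\dots,T,\tag{2}$$

$$I_0=I_T=0.\tag{3}$$

Capacities and inventory bounds are expressed by infinite costs. Let $H_t(X)=h_t(X-d_1-\dots-d_t)$ for $0\le X\le U$. We take $H_t$ to be infinite elsewhere, $H_0$ finite only at $0$, $H_T$ finite only at $U$, and $p_t$ infinite on negative numbers.

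Until Section 6, intervals consist of integers. Write $\Delta g(x)=g(x+1)-g(x)$. A function is convex (concave) on an interval if it is finite there and its successive differences are nondecreasing (nonincreasing).

**Definition 1** *The function $p_t$ is convex-concave with turning point $r_t\ge0$ if it is convex on $[0,r_t]$, and is either concave on $[r_t,\infty)$ or infinite beyond $r_t$.*

**Remark 1** The virtual cost of Chu and Chu has this form. More generally, let $p$ be concave, let $\lambda$ be a convex outsourcing cost on $[0,\bar L]$, and put
$$\eta(z)=\min\{p(z-y)+\lambda(y):0\le y\le\min(z,\bar L)\}.$$
Since $\lambda(z)-\lambda(z-x)$ is nondecreasing in $z$, the values of $z$ for which $y=z$ is optimal form an interval $[0,r]$. On this interval $\eta$ is convex. For $z>r$, an optimal $y$ has $x=z-y\ge1$, so
$$\eta(z-1)+\eta(z+1)\le p(x-1)+p(x+1)+2\lambda(y)\le2\eta(z).$$

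In Sections 3 to 5, every $p_t$ is convex-concave and $r_t$ is given. The set on which $H_t$ is finite is given as a union of disjoint intervals, called *pieces* and numbered from left to right. We study two models.

- **Piecewise concave model.** Each $H_t$ is concave on each piece. On $[0,r_t]$, the function $p_t$ is linear between given *breakpoints* $0=b_{t,0}<\dots<b_{t,m_t}=r_t$. Its concave part is arbitrary. Here $N$ is the total number of pieces and breakpoints.
- **Piecewise convex model.** Each $H_t$ is convex on each piece. The concave part of $p_t$ is piecewise linear, with given slope set $\Pi_t=\{\Delta p_t(x):x>r_t\}$. We put $\Pi_t=\emptyset$ if $p_t$ is infinite beyond $r_t$. The convex part is arbitrary. Here $N$ is the total number of pieces and slopes.

An arithmetic operation, a comparison or a cost evaluation takes unit time. We assume the problem is feasible; otherwise the algorithms simply find no plan.

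The first model also covers continuous quantities when the costs are concave on closed real intervals with integer ends. Indeed, once an interval is chosen for each variable, we minimize a concave function over an integral flow polytope.

## 3 Regular paths and general properties

We first remove ties. Add $\varepsilon(U+1)^tX$ to $H_t(X)$, where $\varepsilon>0$ is infinitesimal. Costs are then stored as pairs and compared lexicographically. Convexity and concavity are unaffected. The coefficient of $\varepsilon$ in a total cost lists the levels in base $U+1$. Hence different sequences of levels over the same periods never tie in the minimizations below. In particular, there is a unique optimal plan $X^*$, with production levels $x_t^*$, and it is optimal for the original costs.

**Definition 2** *A path from period $i$ to period $k$ is a sequence of levels $Y=(Y_i,\dots,Y_k)$, with production levels $y_t=Y_t-Y_{t-1}$, whose cost*
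$$c(Y)=\sum_{t=i}^kH_t(Y_t)+\sum_{t=i+1}^kp_t(y_t)$$
*is finite. It is regular if $y_t\le r_t$ for $i<t\le k$. Its profile is the sequence of the numbers of the pieces containing $Y_i,\dots,Y_k$.*

Paths are compared componentwise.

**Property 1** *A totally ordered family of paths from $i$ to $k$ has at most $N$ profiles.*

**Proof.** Along the family, the sum of the piece numbers increases whenever the profile changes. This sum lies between $1$ and $N$. ■

We repeatedly use the following fact. If $g$ is convex on an interval containing $a$ and $b$, and $a',b'$ lie between $a$ and $b$ with $a'+b'=a+b$, then

$$g(a')+g(b')\le g(a)+g(b).\tag{4}$$

It gives the usual monotonicity of optimal solutions (compare Topkis 1978).

**Property 2** *Let $\psi$ be a function of the first level. Suppose that $Y$ and $Y'$ are the unique minimizers, with finite value, of $\psi(Y_i)+c(Y)$ among regular paths from $i$ to $k$ ending at $z$ and $z'$ respectively. If $z<z'$, then $Y\le Y'$.*

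**Proof.** Otherwise let $s<k$ be the last period with $Y_s>Y'_s$. Exchange the parts of the two paths up to period $s$. The new production levels $Y_{s+1}-Y'_s$ and $Y'_{s+1}-Y_s$ lie between $y_{s+1}$ and $y'_{s+1}$ and have the same sum. Both new paths are therefore regular, and by (4) their total value is no larger. This contradicts uniqueness. ■

The next property is a standard use of matrix searching. It is proved in Appendix A.

**Property 3** *Let $A$ and $Z$ be sets of at most $n$ levels, and let $F$ be given on $A$. The values $\min_{a\in A}[F(a)+p_t(z-a)]$ and their minimizers can be computed for all $z\in Z$ in $O(n\log n)$ time. The same holds under the restriction $z-a\le r_t$.*

## 4 The piecewise concave model

Table 1 summarizes the results for convex-concave production costs. This section proves the first three entries of its middle column.

**Table 1: Complexity with a bounded number of time-varying pieces per period**

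| Inventory cost | Convex part of $p_t$ piecewise linear, concave part arbitrary | Convex part of $p_t$ arbitrary, concave part piecewise linear |
|---|---|---|
| Convex piecewise linear | $O(T^3\log T)$ | polynomial in $T$ and $\log U$ |
| Piecewise linear | $O(T^4\log T)$ | polynomial in $T$ and $\log U$ |
| Piecewise concave | $O(T^5\log T)$ | $\Omega(U)$ evaluations (Remark 2) |
| Piecewise convex | NP-hard (Theorem 4) | polynomial in $T$ and $\log U$ |

### 4.1 Decomposition of the optimal plan

**Definition 3** *A pair $(t,a)$ is an inventory point if $a$ is an end of a piece of $H_t$.*

There are at most $2N$ inventory points, including $(0,0)$ and $(T,U)$. The following property is essentially due to Love (1973) and Swoveland (1975).

**Property 4** *If $j<j'$ and neither $x_j^*$ nor $x_{j'}^*$ is a breakpoint, then $(t,X_t^*)$ is an inventory point for some $j\le t<j'$.*

**Proof.** Otherwise, add $1$ to $X_j^*,\dots,X_{j'-1}^*$, or subtract $1$ from them. Every modified argument stays in an interval on which its cost is concave. The average cost of the two resulting plans is at most the optimal cost, contradicting uniqueness. ■

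**Definition 4** *A path is basic if it starts at an inventory point, meets no other inventory point, and has all its production levels at breakpoints. A regular path is efficient if it is the cheapest regular path with the same first and last periods and levels.*

Every regular subpath of $X^*$ is efficient. Suppose $(t,X_t^*)$ is not an inventory point, and let $i<t<k$ be the periods of the nearest inventory points of $X^*$. By Property 4, either $x^*_{i+1},\dots,x^*_t$ or $x^*_{t+1},\dots,x^*_k$ are all breakpoints.

In the first case, $X_t^*$ is the last level of an efficient basic path. In the second case, the same holds after reversing time by the substitution $\tilde X_t=U-X_{T-t}$. This substitution preserves all our assumptions and the absence of ties. It therefore suffices to generate the efficient basic paths.

### 4.2 Generating the efficient basic paths

Fix an inventory point $(i,a)$. For a basic path $Y$ from $(i,a)$ to period $t$, define

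$$\alpha(Y)=\max_{i<s\le t,\ y_s>0}\Big[\Delta p_s(y_s-1)+\sum_{u=s}^t\Delta H_u(Y_u-1)\Big],$$

$$\beta(Y)=\min_{i<s\le t,\ y_s<r_s}\Big[\Delta p_s(y_s)+\sum_{u=s}^t\Delta H_u(Y_u)\Big],$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The differences are finite, since $Y_u\pm1$ lies in the same piece as $Y_u$ for $u>i$. Thus $\alpha(Y)$ is the largest saving from producing one unit less in some period, and $\beta(Y)$ is the smallest cost of producing one unit more while staying regular. Both can be updated in constant time when $Y$ is extended by one period.

Let $\gamma_{t,q}$ be the slope of $p_t$ on $[b_{t,q-1},b_{t,q}]$, with $\gamma_{t,0}=-\infty$ and $\gamma_{t,m_t+1}=+\infty$. We construct lists $\mathcal L_t$ of basic paths, starting from $\mathcal L_i=\{(a)\}$. For $t>i$, proceed as follows.

1. Extend each $Y\in\mathcal L_{t-1}$ by each production level $b_{t,q}$ satisfying
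$$\gamma_{t,q}<\beta(Y)\quad\text{and}\quad\alpha(Y)<\gamma_{t,q+1}.\tag{5}$$
2. Discard an extension with last level $z$ if $H_t(z)$ is infinite or $(t,z)$ is an inventory point.
3. Discard it also unless its parent $Y$ minimizes $c(Y')+p_t(z-Y'_{t-1})$ over all $Y'\in\mathcal L_{t-1}$ with $0\le z-Y'_{t-1}\le r_t$.
4. Let $\mathcal L_t$ consist of the remaining extensions.

In Step 3, the competing production levels need not be breakpoints.

**Property 5** *The list $\mathcal L_t$ contains every efficient basic path from $(i,a)$ to period $t$. Its paths have distinct last levels and are totally ordered.*

**Proof.** We use induction on $t$. The parent $Y$ of an efficient basic path is efficient and basic, so it belongs to $\mathcal L_{t-1}$. Let $b_{t,q}$ be the last production level.

If $\gamma_{t,q}\ge\beta(Y)$, move one unit of production from period $t$ to a period attaining $\beta(Y)$. If $\alpha(Y)\ge\gamma_{t,q+1}$, move one unit from a period attaining $\alpha(Y)$ to period $t$. Either move gives a different regular path with the same ends and no larger cost, which is impossible. Hence (5) holds. The path passes Step 2 because it is basic, and Step 3 because it is efficient.

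Step 3 leaves at most one path for each last level. Consider two survivors ending at $z<z'$, with parents $Y$ and $Y'$. If $Y_{t-1}>Y'_{t-1}$, then $z-Y'_{t-1}$ and $z'-Y_{t-1}$ lie between $z-Y_{t-1}$ and $z'-Y'_{t-1}$. Each parent thus competes with the other in Step 3. By (4), they cannot both win. Therefore $Y_{t-1}\le Y'_{t-1}$, and $Y\le Y'$ by induction. ■

### 4.3 The size of the lists

Say that $Y$ *straddles* a number $\gamma$ if $\alpha(Y)<\gamma<\beta(Y)$. A path branches in Step 1 only when it straddles a slope of $p_t$. The next property, which is the heart of the analysis, shows that few paths can straddle the same number.

**Property 6** *At most $\omega$ paths of $\mathcal L_t$ straddle any given $\gamma$, where*

1. *$\omega=N^2$ in general;*
2. *$\omega=N$ if every $H_u$ is linear on each piece, or if every $H_u$ has a single piece;*
3. *$\omega=1$ if every $H_u$ is convex on an interval and infinite outside it.*

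**Proof.** Let $Y\le Y'$ be two distinct paths of $\mathcal L_t$ that straddle $\gamma$ and have the same profile. Suppose $y_s>y'_s$ for some $s$. Then $y_s>0$ and $y'_s<r_s$, and

$$
\begin{aligned}
\alpha(Y)&\ge\Delta p_s(y_s-1)+\sum_{u=s}^t\Delta H_u(Y_u-1)\\
&\ge\Delta p_s(y'_s)+\sum_{u=s}^t\Delta H_u(Y'_u)\ \ge\ \beta(Y').
\end{aligned}\tag{6}
$$

The middle inequality has two ingredients. First, $p_s$ is convex on $[0,r_s]$ and $y_s-1\ge y'_s$. Second, $H_u$ is concave on $[Y_u-1,Y'_u+1]$, which lies in one piece. But (6) contradicts $\alpha(Y)<\gamma<\beta(Y')$.

Hence $y_s\le y'_s$ for every $s$. Among straddling paths with a given profile, the sum of the indices $q$ of the breakpoints used is therefore strictly increasing. It takes at most $1+\sum_sm_s\le N$ values. By Properties 1 and 5 there are at most $N$ profiles, which proves the first bound. With one piece per period, there is only one profile.

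If the $H_u$ are linear on their pieces, (6) does not need the hypothesis $Y\le Y'$. It then excludes any difference in production, so there is at most one straddling path per profile.

Finally, suppose the $H_u$ are convex. Let $Y\le Y'$ be any distinct paths of $\mathcal L_t$, and let $s$ be the first period in which they differ. For $u\ge s$, their parts up to period $u$ are distinct members of $\mathcal L_u$, so $Y'_u-1\ge Y_u$. Also $y'_s-1\ge y_s$. Convexity now gives (6) with $Y$ and $Y'$ exchanged. The two paths cannot both straddle $\gamma$. ■

For a given $Y$, the indices $q$ satisfying (5) are consecutive, since the slopes are nondecreasing. If both $q-1$ and $q$ satisfy (5), then $Y$ straddles $\gamma_{t,q}$. By Property 6, Step 1 thus creates at most $|\mathcal L_{t-1}|+m_t\omega$ extensions. Consequently, the number of extensions and the size of each list are at most

$$1+\omega\sum_t m_t\le N\omega.\tag{7}$$

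### 4.4 Solving the global problem

**Theorem 1** *The piecewise concave model with convex-concave production costs can be solved in $O(TN^4\log N)$ time. The bound becomes $O(TN^3\log N)$ in case 2 of Property 6, and $O(TN^2\log N)$ in case 3.*

**Proof.** By (7), one list is computed in $O(N\omega\log N)$ time, using binary search in Step 1 and Property 3 in Step 3. Compute the lists for every inventory point, in both time directions. This takes $O(TN^2\omega\log N)$ time.

Let $S_t$ contain the ends of the pieces of $H_t$ and the last levels of all listed paths that end at period $t$, in the original coordinates. Then $|S_t|=O(N^2\omega)$. By Section 4.1 and Property 5, $X_t^*\in S_t$. The recursion

$$V_0(0)=H_0(0),\qquad V_t(z)=H_t(z)+\min_{a\in S_{t-1}}[V_{t-1}(a)+p_t(z-a)],\quad z\in S_t,$$

therefore finds $X^*$. By Property 3, it also takes $O(TN^2\omega\log N)$ time. ■

**Corollary 1** *Consider the model with uncapacitated concave production costs, linear outsourcing costs, and time-varying bounds on outsourcing, inventory and backlogging. It can be solved in $O(T^3\log T)$ time if the holding and backlogging costs are linear and nonnegative, and in $O(T^5\log T)$ time if they are concave.*

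**Proof.** Split each period in two. The first half has no demand and no inventory cost, and its production cost is the bounded outsourcing cost. The second half has the original demand, production cost and inventory cost. Apply Theorem 1 with $N=O(T)$. ■

## 5 The piecewise convex model

Property 4 fails when the costs have strictly convex pieces, so a different decomposition is needed.

### 5.1 Decomposition into blocks

A *convex subproblem* is specified by periods $i\le k$, two numbers $\pi,\pi'$, and intervals $J_i,\dots,J_k$, each contained in a piece of its period. It asks to minimize

$$\phi(Y)=c(Y)+\pi Y_i-\pi'Y_k$$

over regular paths with $Y_t\in J_t$. The following facts are standard in discrete convex optimization (Hochbaum and Shanthikumar 1990, Murota 2003). Appendix B gives a proof.

**Property 7** *If a feasible path $Y$ is not optimal for a convex subproblem, there is a better feasible path $Y'$ with $|Y'_t-Y_t|\le1$ for all $t$. The feasible last levels form an interval, computable in $O(T)$ time. The subproblem can be solved in $O(T^2\log T\log U)$ time.*

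When the $J_t$ are the pieces named by a profile $\sigma$, we denote the optimal path by $Y(\sigma,\pi,\pi')$.

Call period $j$ *large* if $x_j^*>r_j$. Cutting $X^*$ just before each large period divides it into regular paths, called *blocks*. For a large period $j$, put $\pi_j^*=\Delta p_j(x_j^*)\in\Pi_j$. Concavity gives

$$p_j(x)\le p_j(x_j^*)+\pi_j^*(x-x_j^*)\qquad\text{for all }x\ge r_j.\tag{8}$$

We also set $\Pi_0=\Pi_{T+1}=\{0\}$ and $\pi_0^*=\pi_{T+1}^*=0$.

**Property 8** *A block from $i$ to $k$ with profile $\sigma$ equals $Y(\sigma,\pi_i^*,\pi_{k+1}^*)$.*

**Proof.** Otherwise Property 7 gives a path with smaller $\phi$ whose levels differ from those of the block by at most one. Substitute it into $X^*$. The production levels of periods $i$ and $k+1$ change by at most one, so they remain at least $r_i$ and $r_{k+1}$. If $i=0$ or $k=T$, the corresponding end level cannot change. By (8), the change in total cost is at most the change in $\phi$, which is negative. This is a contradiction. ■

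A block thus depends on the rest of the plan only through its profile and two slopes. It remains to find a short list of profiles containing the right one.

### 5.2 Linking the blocks

For $1\le i\le T+1$ and $\pi\in\Pi_i$, we maintain a set $E(i,\pi)$ of paths from period $0$ to period $i-1$. These sets are initially empty. For $1\le i\le T$, define

$$\psi_{i,\pi}(y)=\min\{c(Q)+\pi(y-Q_{i-1}):Q\in E(i,\pi),\ y-Q_{i-1}\ge r_i\},$$

and let $\psi_{0,0}=0$. Given $i,\pi$ and $k$, let $Y^z$ minimize $\psi_{i,\pi}(Y_i)+c(Y)$ over regular paths from $i$ to $k$ ending at $z$, whenever the minimum is finite. Let $\Sigma(i,\pi,k)$ be the set of profiles of these paths. By Properties 1 and 2,

$$|\Sigma(i,\pi,k)|\le N,\tag{9}$$

however many paths $E(i,\pi)$ contains.

The algorithm processes $i=0,\dots,T$ in order. For each $\pi\in\Pi_i$ and $k=i,\dots,T$, it performs the following steps.

1. Compute $\Sigma(i,\pi,k)$.
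2. For each $\sigma\in\Sigma(i,\pi,k)$ and $\pi'\in\Pi_{k+1}$, compute $Y=Y(\sigma,\pi,\pi')$.
3. If $i=0$, add $Y$ to $E(k+1,\pi')$. Otherwise, add the cheapest concatenation $(Q,Y)$ with $Q\in E(i,\pi)$, provided its cost is finite.

It returns the cheapest plan in $E(T+1,0)$.

**Property 9** *The algorithm returns $X^*$.*

**Proof.** We show by induction on the blocks that $(X_0^*,\dots,X_k^*)\in E(k+1,\pi_{k+1}^*)$ whenever a block ends at period $k$. Let $B$ be a block from $i$ to $k$, and put $\pi=\pi_i^*$ and $z=X_k^*$.

We first claim that $B=Y^z$. For $i=0$, this follows from the optimality of $X^*$. For $i>0$, the path $Q^*=(X_0^*,\dots,X_{i-1}^*)$ belongs to $E(i,\pi)$ by induction. Take a regular path $Y$ from $i$ to $k$ ending at $z$, and $Q\in E(i,\pi)$ with $Y_i-Q_{i-1}\ge r_i$. The optimality of $X^*$ gives

$$c(Q)+p_i(Y_i-Q_{i-1})+c(Y)\ge c(Q^*)+p_i(x_i^*)+c(B).$$

Applying (8), we obtain

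$$c(Q)+\pi(Y_i-Q_{i-1})+c(Y)\ge c(Q^*)+\pi x_i^*+c(B)\ge\psi_{i,\pi}(B_i)+c(B).$$

This proves the claim. The profile of $B$ is therefore found in Step 1. By Property 8, Step 2 produces $B$ for $\pi'=\pi_{k+1}^*$. If $i>0$, Step 3 attaches $Q^*$ to it, again by the optimality of $X^*$. ■

### 5.3 Computing the profiles

**Theorem 2** *The piecewise convex model with convex-concave production costs and integer quantities can be solved in $O(T^3N^5\log T\log^2U)$ time.*

**Proof.** At most $N$ pairs $(i,\pi)$ are processed. By (9), each adds at most $N$ paths to a given set $E(k+1,\pi')$. Every such set thus has at most $N^2$ members. Steps 2 and 3 require $O(N^3)$ convex subproblems and $O(N^5)$ further operations in total.

Consider Step 1, and treat the pieces of period $k$ one at a time. Deleting the last level of $Y^z$ gives an optimal path of the same kind for period $k-1$. Its profile belongs to $\Sigma(i,\pi,k-1)$; for $k=i$, we use the empty profile.

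There are at most $N^3$ choices of this profile and of $Q\in E(i,\pi)$. For a given $z$, each choice is a convex subproblem with $\pi'=0$, $Y_i\ge Q_{i-1}+r_i$ and $Y_k=z$. When $i=0$, the path $Q$ and its constraint are omitted. Hence $Y^z$ is found by solving at most $N^3$ subproblems.

By Property 7, the levels $z$ of the piece for which $Y^z$ exists form a union of at most $N^3$ intervals, computable in $O(TN^3)$ time. By Property 2, each profile occupies consecutive elements of this union. Starting from the smallest element, we locate each change of profile by binary search within the union.

Over all pieces of period $k$, this requires $O(N\log U)$ computations of $Y^z$, by (9). There are $O(TN)$ triples $(i,\pi,k)$, so $O(TN^5\log U)$ subproblems are solved in all. Properties 7 and 9 complete the proof. ■

Splitting periods as in Corollary 1 gives the following result.

**Corollary 2** *The integer model with uncapacitated piecewise linear concave production costs, convex outsourcing costs, convex inventory costs, and time-varying bounds on outsourcing, inventory and backlogging can be solved in time polynomial in $T$, the number of production segments and $\log U$.*

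## 6 NP-hard models

All reductions are from PARTITION: given positive integers $a_1,\dots,a_n$ with even sum $A$, decide whether some subset sums to $A/2$. They give NP-hardness in the weak sense.

### 6.1 A dichotomy for production cost shapes

**Definition 5** *A shape is a lower semicontinuous function $f$ from the real half-line $[0,\infty)$ to $\mathbb R\cup\{+\infty\}$, described by rational data, with $f(0)$ finite. There must be integers $0=u_0<\dots<u_l$ such that $f$ is affine or identically infinite on each $(u_j,u_{j+1})$, where $u_{l+1}=\infty$. The shape is convex-concave if Definition 1 holds for real intervals, with some $u_j$ as turning point.*

Setup costs, incremental discounts and overtime premiums each give convex-concave shapes. A setup cost with a capacity, a minimum order quantity and an all-units discount do not.

For a family $\mathcal F$ of shapes, let $\mathrm{LS}(\mathcal F)$ be problem (1)–(3) with explicitly given piecewise linear inventory costs and with

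$$p_t(x)=\kappa_t f_t(x/\theta_t)+\pi_tx.$$

The input specifies $f_t\in\mathcal F$, a positive integer $\theta_t$, and rationals $\kappa_t>0$ and $\pi_t\ge0$.

**Theorem 3** *If every shape in $\mathcal F$ is convex-concave, then $\mathrm{LS}(\mathcal F)$ is solvable in strongly polynomial time. Otherwise it is NP-hard. Hardness holds with a single shape, $\kappa_t=1$, bounds on inventory and backlogging, nondecreasing concave holding costs and zero backlogging costs.*

The first statement follows from Theorem 1. The second is proved in Appendix D, using the following property from Appendix C.

**Property 10** *If a shape $f$ is not convex-concave, there are a rational $\gamma$ and integers $0\le u<v$ such that $f(x)-\gamma x$ has finite strict local minima at both $u$ and $v$.*

### 6.2 Limits of the two models

Each of our models requires one of the two curvatures to be concentrated at finitely many given points. The next theorem, proved in Appendix E, shows that this requirement cannot be dropped.

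**Theorem 4** *Problem (1)–(3) is NP-hard with concave quadratic production costs, no capacities, no inventory bounds, and inventory costs that are positive multiples of $|I|$ or $I^2$.*

**Remark 2** The opposite combination is intractable in the oracle model. Take $T=2$, $p_1(x)=x^2$, $p_2=0$ and $H_1(X)=-X^2$, and lower $H_1$ by one at a single unknown level. The function $H_1$ remains concave, and that level is the unique optimum. Finding it requires $\Omega(U)$ evaluations in the worst case.

Chu and Chu (2007) proposed the study of limited production capacity. With concave holding costs, constant capacity alone is tractable (Florian and Klein 1971), and so is bounded outsourcing with bounded inventory (Corollary 1). Appendix F shows that their combination is not.

**Theorem 5** *The model with constant production capacity, linear production costs with fixed charges, linear outsourcing costs, outsourcing bounded by the demand of each period, bounded inventory, nondecreasing concave holding costs and no backlogging is NP-hard.*

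## 7 Conclusion

The virtual production cost of Chu and Chu belongs to a broad tractable class. Convex-concave production costs admit polynomial algorithms when all costs are piecewise concave, and also, for integer quantities, when all are piecewise convex. Unless P = NP, they are the only piecewise linear shapes that remain tractable under time-varying scales and unit costs with general piecewise linear inventory costs.

Two questions remain. The hard instances of Theorem 3 use concave holding costs, so more shapes may be tractable when holding and backlogging costs are linear. We also do not know how far the running times in Theorems 1 and 2 can be reduced.

## A Proof of Property 3

Discard the $a$ with infinite $F(a)$, and sort $A$ and $Z$. Treat the ranges $0\le z-a\le r_t$ and $z-a>r_t$ separately, omitting the second if $p_t$ is infinite there or if it is excluded.

In either range, the admissible $a$ for a given $z$ are consecutive. They split into $O(\log n)$ node sets of a balanced binary tree on $A$. For each node, form the matrix with entries $F(a)+p_t(z-a)$, whose columns are the elements of the node and whose rows are the $z$ using it.

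All entries are finite. The matrix is Monge in the convex range, and becomes Monge after reversing the columns in the concave range. The row minima of a Monge matrix can be found in time linear in its number of rows plus columns (Aggarwal et al. 1987). These numbers sum to $O(n\log n)$. ■

## B Proof of Property 7

The levels reachable at period $t$ form an interval, obtained by adding $[0,r_t]$ to the previous interval and intersecting with $J_t$. This gives the feasible last levels in $O(T)$ time. Backtracking gives a feasible path $Y^0$, if there is one.

Let $Y$ and $Z$ be feasible and put $D=Z-Y$. Let $\delta\ge1$ be an integer. Let $S$ be a nonempty set of periods such that $D_t\ge\delta$ and $D_t\ge D_u+\delta$ for all $t\in S$ and $u\notin S$. Applying (4) term by term shows that $Y+\delta\mathbf 1_S$ and $Z-\delta\mathbf 1_S$ are feasible and

$$\phi(Y+\delta\mathbf 1_S)+\phi(Z-\delta\mathbf 1_S)\le\phi(Y)+\phi(Z).\tag{10}$$

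Suppose $Z$ is optimal and $Y\ne Z$. If $\max_tD_t>0$, take $\delta=1$ and let $S$ be the set where $D$ is largest. Then (10) and uniqueness give $\phi(Y+\mathbf 1_S)<\phi(Y)$. Otherwise, exchange $Y$ and $Z$ in (10). This proves the first statement.

For a power of two $\delta$, let $Y(\delta)$ be the best feasible path congruent to $Y^0$ modulo $\delta$. For $\delta>U$, it equals $Y^0$. Put $Y=Y(2\delta)$ and $Z=Y(\delta)$.

If some $D_t>2\delta(T+1)$, the sorted list consisting of $0$ and the positive values of $D$ has a gap of at least $2\delta$. Let $S$ contain the periods above this gap. Inequality (10) with step $2\delta$ then contradicts the unique optimality of $Y$ and $Z$ on their grids. Negative values of $D$ are treated symmetrically.

Thus, given $Y(2\delta)$, only $O(T)$ levels per period need be considered for $Y(\delta)$. Dynamic programming with Property 3 finds it in $O(T^2\log T)$ time. After $O(\log U)$ halvings we obtain $Y(1)$. ■

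## C Proof of Property 10

For each $u_j$ with $f(u_j)$ finite, let $s^-(u_j)$ and $s^+(u_j)$ be the one-sided derivatives, with $s^-(0)=-\infty$. By lower semicontinuity, a discontinuity on the left gives $s^-=-\infty$, and one on the right gives $s^+=+\infty$. In all cases $s^-<+\infty$ and $s^+>-\infty$. Call $u_j$ a *kink* if $s^-(u_j)<s^+(u_j)$. A kink is a strict local minimizer of $f(x)-\gamma x$ whenever $\gamma$ lies strictly between these two values.

Let $r$ be the largest $u_j$ such that $f$ is finite and convex on $[0,r]$. Let $v$ be the first kink beyond $r$, or $\infty$ if there is none.

At a point $u_j\in(r,v)$ with finite value, $f$ is continuous and locally concave. At one with infinite value, $f$ is infinite on both sides. Hence $f$ is either identically infinite, or finite and concave, on $(r,v)$. In the latter case, lower semicontinuity makes it concave on $[r,v)$. Since $f$ is not convex-concave, $v$ is finite.

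Put $m=\max\{s^-(r),s^+(r)\}$. The restriction of $f$ to $[0,r]$ is continuous with nondecreasing slopes. The intervals $(s^-,s^+)$ of the kinks in $[0,r]$ therefore cover all but finitely many points of $(-\infty,m)$.

We claim that $s^-(v)<m$. This is clear if $s^-(v)=-\infty$ or $s^+(r)=+\infty$. Otherwise $f$ is continuous and concave on $[r,v]$, so $s^-(v)\le s^+(r)\le m$. Equality throughout would make $f$ convex on $[0,v]$, contradicting the choice of $r$.

Choose a rational $\gamma$ strictly between $s^-(v)$ and $\min\{m,s^+(v)\}$, avoiding the finitely many exceptions. It serves both $v$ and some kink $u\le r$. ■

## D Proof of Theorem 3

Let $f\in\mathcal F$ be a shape that is not convex-concave, and take $\gamma,u,v$ from Property 10. Put $g(x)=f(x)-\gamma x$ and $w=v-u$. Choose a rational $\rho>0$ such that $u$ and $v$ are each the unique minimizer of $g$ within distance $\rho$ of themselves. These constants depend only on $f$. Given an instance of PARTITION, let $M$ be the least integer exceeding $\max\{A,2wA/\rho\}$.

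**An instance with inventory windows.** Use $2n$ periods with production costs $g(x/\theta_t)$, where

$$\theta_{2i-1}=M+a_i,\qquad\theta_{2i}=M,\qquad d_{2i-1}=u(M+a_i),\qquad d_{2i}=vM.$$

With $W=[0,wA]$, require

$$I_{2i}\in W,\qquad I_{2i-1}\in W\cup(wM+W),\qquad I_{2n}=wA/2.$$

The last condition is brought to the form (3) by adding $wA/2$ to the final demand.

If $I_{2i-1}\in W$, then $x_{2i-1}$ and $x_{2i}$ are within $wA$ of $u\theta_{2i-1}$ and $v\theta_{2i}$ respectively. Otherwise they are within $2wA$ of $v\theta_{2i-1}$ and $u\theta_{2i}$. By the choice of $M$, the two periods cost at least $g(u)+g(v)$. Equality holds only if production equals the indicated values exactly. In that event, $I_{2i}-I_{2i-2}$ is $0$ in the first case and $wa_i$ in the second.

A plan of cost at most $n[g(u)+g(v)]$ therefore yields a subset with sum $A/2$. Conversely, such a subset yields a plan with this cost that respects all the windows.

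**Removing the windows.** Replace the condition on $J=I_{2i-1}$ by the bounds $0\le J\le w(M+A)$. After period $2i-1$, insert two auxiliary periods with demands $wA$ and $w(M-A)$, and reduce $d_{2i}$ by $wM$.

For a large integer $G$, give each auxiliary period production cost $f(x)+Gx$ and inventory cost $G\max(I,0)$. Give period $2i-1$ the holding cost $G\min\{2J,w(M+A)\}$, and add $-2GJ$ to the objective. If the auxiliary periods produce nothing, the new inventory terms sum to

$$G\big[\min\{2J,w(M+A)\}-2J+\max(J-wA,0)+\max(J-wM,0)\big].$$

This is zero on the two windows and at least $G$ at every integer between them. Auxiliary production can only increase these terms, and itself incurs a penalty of at least $G$.

The remaining costs have a lower bound of polynomial encoding length that does not depend on $G$. For a suitable $G$ of polynomial encoding length, a plan of cost at most $n[g(u)+g(v)+2f(0)]$ thus exists exactly when the PARTITION instance is solvable.

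Finally, $-2GJ$ is an affine function of the production levels, so it can be absorbed in the unit costs $\pi_t$. Adding a common constant makes all $\pi_t$ nonnegative. Total production is fixed, so these changes shift all objective values equally. ■

## E Proof of Theorem 4

Use $2n$ periods, each with demand $D=(3n+3)A$. For $i=1,\dots,n$, set

$$p_{2i-1}(x)=p_{2i}(x)=(4D-2a_i)x-x^2,\qquad h_{2i-1}(I)=4a_i|I|,\qquad h_{2i}(I)=4I^2.$$

A common linear term can be added to make the production costs increasing on $[0,U]$.

Write $e_i=I_{2i}$ and $s_i=e_{i-1}+e_i$, so $e_0=e_n=0$. For a given $i$, abbreviate $x=x_{2i-1}$ and $y=x_{2i}$. The balance equations give

$$x+y=2D+e_i-e_{i-1},\qquad 2I_{2i-1}=s_i+x-y.$$

The two production costs sum to $4D^2-(e_i-e_{i-1})^2+2xy-2a_i(x+y)$. Also $\sum_i4e_i^2=\sum_i(2e_{i-1}^2+2e_i^2)$. The total cost is therefore $\sum_i(4D^2-a_i^2)+\sum_iR_i$, where

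$$R_i=s_i^2+a_i^2+2xy-2a_i(x+y)+2a_i|s_i+x-y|.$$

Since $|s_i+x-y|\ge|x-y|-|s_i|$,

$$R_i\ge(|s_i|-a_i)^2+2\min(x,y)\,[\max(x,y)-2a_i].\tag{11}$$

Suppose $\sum_iR_i\le0$. The last term in (11) is at least $-2a_i^2$, so $\sum_i(|s_i|-a_i)^2\le2A^2$. Hence $|s_i|\le3A$ and $|e_i|\le3nA$. It follows that $\max(x,y)\ge D-3nA>2a_i$ for every $i$. Both terms in (11) are then nonnegative, which forces $|s_i|=a_i$. Since $\sum_i(-1)^is_i=0$, the PARTITION instance is solvable.

Conversely, a partition gives values $s_i=\pm a_i$ with $\sum_i(-1)^is_i=0$. Define $e_i=s_i-e_{i-1}$. Then $|e_i|\le A$ and $e_n=0$. Produce the whole amount $2D+e_i-e_{i-1}$, which exceeds $a_i$, in period $2i-1$ if $s_i<0$ and in period $2i$ otherwise. This gives $R_i=0$ for every $i$. ■

## F Proof of Theorem 5

Let $D=10A$ and let the capacity be $2D$. A *batch* is a production of exactly $2D$ units. For each number $a=a_i$, create the following six periods.

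| Period | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Demand | $0$ | $D+a$ | $D-a$ | $0$ | $D$ | $2D$ |
| Permitted supply | batch | outsourcing | batch | batch | outsourcing | batch |
| Inventory bound | $2D+A$ | $D+A$ | $D+A$ | $2D+A$ | $2D+A$ | $A$ |

The only nonzero holding costs are

$$h_1(I)=h_5(I)=\min(I,2D-I),\qquad h_3(I)=\min(2I,2D+a-2I).$$

A final period has demand $A/2$ and no permitted supply.

Permitted supply is free. In a batch period, producing $x>0$ costs $G(2D-x)$, which is a fixed charge plus a linear term. All other supply costs $G$ per unit. Take $G$ larger than the sum of the largest absolute holding costs of all periods. A plan of nonpositive cost then uses only permitted supply.

Consider six such periods, entered with inventory $e\in[0,A]$ and left with inventory $e'\in[0,A]$.

**Case 1: no batch in period 1.** Then $I_1=e$ and $I_2\le e$. A batch is necessary in period 3, giving $I_3=I_2+D+a$. The inventory bound forbids a batch in period 4. If $z$ units are outsourced in period 5, then $I_5=I_2+a+z<2D$. A batch is thus necessary in period 6, and $e'=I_5$. The holding costs total

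$$e+(-a-2I_2)+(I_2+a+z)=(e-I_2)+z\ge0.$$

Equality implies $e'=e+a$.

**Case 2: a batch in period 1.** If $y$ units are outsourced in period 2, then $I_2=e+D-a+y$. The bounds forbid a batch in period 3 and give $I_3=e+y\le2A$. Periods 1 and 3 together cost $e+2y$.

- If period 6 has a batch, then $I_5=e'$ and the total is $e+2y+e'$.
- Otherwise $I_5=2D+e'\le I_3+2D$, and the total is $y+(e+y-e')$, with both summands nonnegative.

In either event the total is nonnegative, and equality implies $e'=e$.

A plan of nonpositive cost therefore gives a subset with sum $A/2$. Conversely, given such a subset, use Case 1 with full outsourcing in period 2 and $z=0$ for its members. For the other numbers, use batches in periods 1 and 4, $y=0$, and full outsourcing in period 5. This plan is feasible and costs zero.

To obtain the stated signs, add $2I$ to every holding cost and compensate in the unit costs of production and outsourcing. Then add a large common constant to all unit costs. All objective values shift equally. ■
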